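# How Bayesian Must a Scenario Generator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which distributions can replace the posterior predictive when sampled constraints are used to enforce a chance constraint. With $N$ exact predictive scenarios, a convex program in $d$ variables violates the real constraint with probability at most $d/(N+1)$, averaged over the prior, the data and the scenarios. We show that a generator keeps this bound for all $N$ and all two-variable programs, with auxiliary noise allowed in the constraints, only if it is an exact conditional law of the outcome. For a given $N$, much less is needed. Call a generator $k$-calibrated if the real outcome can be swapped for a simulated one without changing its joint law with $k$ further simulations. Then $k$ of order $\sqrt{dN}$ preserves the bound up to a factor of two, and this order is necessary once $N/d$ is large. For fixed $d$, the worst-case violation probability is of order $\min\{1,\,1/N+N^{d-1}/k^{2d}\}$. We also treat calibration that holds up to a polynomially small error.

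## 1 INTRODUCTION

Guarantees for sampled constraints usually rest on a symmetry: the outcome that the decision will face is statistically interchangeable with the scenarios that produced the decision. Meisami et al. (2018) carry this symmetry into online learning. Their Posterior Constraint Sample Generator (PCSG) draws each scenario by sampling a parameter from the posterior, and then an outcome given that parameter. Under the Bayesian model, the resulting decision $x_N$ satisfies

$$P(x_N\text{ is unsafe for the real outcome})\le \frac{d}{N+1}.\tag{1}$$

By Markov's inequality, $N\approx d/(\alpha\beta)$ scenarios then enforce a chance constraint of tolerance $\alpha$ with probability $1-\beta$.

In applications the posterior is often approximated or tempered. The advertising algorithm of Meisami et al. itself weights each observation by a fractional allocation. Moreover, a sampler is typically checked by comparing the truth with a modest number of draws, while the optimization uses thousands. This raises the question of how much of the Bayesian structure (1) needs.

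We give two answers. If (1) is to hold for every sample size and every convex program, it needs all of that structure. Programs in two variables already expose any generator that is not an exact conditional law, including one that was widened as a precaution.

At a given sample size, however, interchangeability with about $\sqrt{dN}$ draws is enough, up to a factor of two. In the worst case, a target violation probability $\epsilon$ thus requires order $d/\epsilon$ scenarios but only order $d/\sqrt\epsilon$ of calibration, and both orders are sharp for small $\epsilon$. Beyond this range, and for $d\ge2$, adding scenarios can make the decision less safe. The program can extract information that no $k$ draws reveal, and use it to move toward the real outcome's unsafe region.

## 2 RELATED WORK

The bound (1) is due to Calafiore and Campi (2005); see also Gärtner and Welzl (2001) and, for the link with conformal prediction, Calafiore (2026). It uses exchangeability of all $N+1$ outcomes. Barber et al. (2023) relax exchangeability through total variation distances between full samples. Lam and Li (2019) sample from a generating distribution that is close to the truth in divergence. Our hypothesis involves only $k+1$ outcomes, and allows the real outcome to fall where the generator has no mass. We borrow the counting of bases from Clarkson and Shor (1989), and the perturbation of degenerate programs from Campi and Garatti (2008).

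Comparing the truth with finitely many draws underlies ensemble verification (Bröcker and Kantz, 2011) and simulation-based calibration (Talts et al., 2018). Modrák et al. (2023) show that a data-dependent test quantity detects any incorrect posterior. Our Theorem 1 instead uses programs that do not see the data, and only a one-sided inequality. Our notion of $k$-calibration is the single-group case of low-degree multicalibration (Gopalan et al., 2022), with degree $k+1$ in their convention.

The square root has the same origin as the approximate degree of OR and of threshold functions (Nisan and Szegedy, 1994; Paturi, 1992). We use the square interpolation nodes of Špalek (2008), the link between moment matching and secret sharing (Bogdanov et al., 2016), and coset coding (Wyner, 1975). Approximate indistinguishability is studied by Huang and Viola (2019) and Bogdanov et al. (2019). Those results concern fixed Boolean functions. Here we need relative error on a rare event, uniformly over all convex programs, and the matching lower bounds have an exponent that grows with $d$. We know of no earlier scenario guarantee under calibration of finite order.

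## 3 CALIBRATED SCENARIO GENERATION

A *generator* is a pair $(Q,\xi^0)$, where $\xi^0$ is the real outcome in a standard Borel space $\Xi$ and $Q$ is a random probability measure on $\Xi$. Typically $Q$ is computed from data. Given the pair, the scenarios $\xi^1,\xi^2,\ldots$ are i.i.d. from $Q$. We write $Q\varphi=\int\varphi\,dQ$.

A *program* consists of a concave $h:\mathbb R^d\to\mathbb R$ and closed convex safety sets $X_\xi\subset\mathbb R^d$. These sets may also depend on auxiliary noise of known law, drawn independently for each real or simulated outcome. We take measurability for granted and assume the following throughout.

**Condition 1.** *On every intersection of finitely many (at least one) safety sets, $h$ has a unique maximizer.*

Let $x_N$ maximize $h$ over $X_{\xi^1}\cap\dots\cap X_{\xi^N}$, and set $\mathrm{risk}_N=P(x_N\notin X_{\xi^0})$.

The generator is *calibrated* if the conditional law of $\xi^0$ given $Q$ is $Q$. Equivalently, $Q$ is the exact predictive distribution given some information, which need not be all the data. It is *$k$-calibrated* if

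$$(\xi^0,\xi^1,\dots,\xi^k)\overset{\text{law}}{=}(\xi^{k+1},\xi^1,\dots,\xi^k).\tag{2}$$

Equivalently, for all bounded measurable functions,

$$E\big[(\varphi(\xi^0)-Q\varphi)\,Q\psi_1\cdots Q\psi_k\big]=0.\tag{3}$$

Exchangeability of $\xi^0,\dots,\xi^{k+1}$ implies (2), and appending auxiliary noise preserves it. Below, $c$ and $C$ are positive absolute constants that may change between occurrences. All proofs are in the Appendix.

### 3.1 ALL SAMPLE SIZES: A CONVERSE

**Theorem 1.** *The following are equivalent.*

1. *The generator is calibrated.*
2. *$\mathrm{risk}_N\le d/(N+1)$ for all $N$, all $d$ and all programs.*
3. *$\liminf_{N\to\infty}N\,\mathrm{risk}_N\le2$ for all programs with $d=2$.*

Theorem 1 says that a generator may discard information, but has no other universally safe way to depart from the posterior. In particular, averaging the prior and posterior predictives is unsafe for some program whenever they differ.

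Scalar threshold problems conceal this. Consider $\min\{x:x\ge f(\xi)\}$. Suppose $f(\xi^0)$ has a continuous posterior distribution function $F$ with mean $\bar F$, and put $q=(F+\bar F)/2$. By Jensen's inequality, the averaged generator has

$$\mathrm{risk}_N=E\int q^N dF=\frac2{N+1}-\int E[q^N]\,d\bar F\le\frac1{N+1}.$$

### 3.2 A GIVEN SAMPLE SIZE: THE SQUARE-ROOT LAW

For $N,k,d\ge1$, let $R(N,k,d)$ be the supremum of $\mathrm{risk}_N$ over all $k$-calibrated generators and all programs in $d$ variables. Exchangeability gives $R\le d/(N+1)$ when $N\le k$. The next result extends this range quadratically.

**Theorem 2.** *Let $0<\eta\le1$ and $r=14d+\lceil\log_2(1/\eta)\rceil$. If $k\ge10\sqrt{Nr}$, then*

$$R(N,k,d)\le(1+\eta)\frac d{N+1}.$$

The constants are not optimized, but the orders in $N$ and $d$ cannot be improved.

**Theorem 3.**

1. *Up to factors depending only on $d$,*
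$$R(N,k,d)\asymp\min\Big\{1,\ \frac1N+\frac{N^{d-1}}{k^{2d}}\Big\}.$$
2. *If $k\ge d$ and $N\ge Ck^2/d$, then $R(N,k,d)\ge c\min\{1,e^{cd}/k^2\}$.*
3. *Up to absolute constants, $\inf_NR(N,k,d)\asymp\min\{1,d^2/k^2\}$.*

*All the lower bounds use linear programs.*

By Part 3, once $N/d$ is large, the bound $R\le2d/(N+1)$ forces $k\ge c\sqrt{dN}$. Part 1 shows that for fixed $d\ge2$ the worst-case risk falls until $N\asymp k^2$ and then rises. With two variables it is back to constant order at $N\asymp k^4$. When $C\log k\le d\le k$, Part 2 makes the transition abrupt: the risk passes from order $d/N$ to constant order as $N$ goes from $ck^2/d$ to $Ck^2/d$.

### 3.3 APPROXIMATE CALIBRATION

Let $R_\tau$ be defined like $R$, except that the two sides of (2) may differ by $\tau$ in total variation.

**Theorem 4.** *Let $k\ge2$, $0<\tau\le k^{-4d-2}$ and $\lambda=\min\{k,\log(1/\tau)\}$. Then $R_\tau(N,k,d)\le3d/(N+1)$ whenever $N\le ck\lambda/d$. For every $N$, $R_\tau(N,k,d)\ge c/(k\lambda)$.*

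For fixed $d$, the best attainable worst-case risk is therefore of order $1/(k\lambda)$. A sufficiently small polynomial error supports order $k\log k$ scenarios, and the full quadratic gain requires an exponentially small error.

## 4 INTEGRATION INTO SEQUENTIAL POLICIES

We return to the setting of Meisami et al., with unknown parameter $\mu$ and chance constraints at a finite set of stages $\mathcal S$. Stage $t$ uses fresh scenarios from a distribution $Q_t$ computed from the past. Let $V_t$ be the probability that its decision is unsafe, given $\mu$, the past and the scenarios.

**Corollary 5.** *Suppose the stage-$t$ program has $d$ variables and is determined by a statistic $Z_t$, such as the remaining budget and the sampled objective. Suppose $(Q_t,\xi_t)$ is $k$-calibrated conditionally on $Z_t$. If each stage uses $N=\lceil2d|\mathcal S|/(\alpha\beta)\rceil$ scenarios and $k\ge10\sqrt{14dN}$, then*

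$$P(V_t\le\alpha\ \ \forall t\in\mathcal S)\ge1-\beta,$$

*where the probability is over the prior, the data and the scenarios.*

Indeed, Theorem 2 gives $EV_t\le2d/(N+1)$, and Markov's inequality and a union bound finish the proof. The conditioning matters: if $Z_t$ determines $Q_t$, the hypothesis amounts to full calibration.

Theorem 1 also applies to the fractional update in their advertising algorithm. Start from a Gamma$(1,1)$ prior and observe a Poisson cost $y$ under a fixed allocation $a\in(0,1)$. The update gives Gamma$(1+ay,1+a)$. Its predictive mean $(1+ay)/(1+a)$ determines $y$, and differs from the true conditional mean $(1+y)/2$ unless $y=1$. Hence this generator breaks (1) on some two-variable program. This does not contradict their guarantee, which is computed under the updated distribution, nor does it show that their particular bidding program is unsafe.

## 5 CONCLUSION

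Exact conditioning is necessary for the scenario bound to hold universally, but at sample size $N$ calibration of order $\sqrt{dN}$ preserves it up to a factor of two. These results are structural. The hypothesis (2) concerns all tests of $k+1$ outcomes, and we do not claim that a practical simulation can verify it to the precision of Theorem 4. The sharp constants remain open.

## APPENDIX: PROOFS

### A.1 REDUCTION TO MOMENTS

Fix $\rho>0$. Replace $h$ by the strictly concave $h_\rho=h-\rho|x|^2$. Replace the $i$-th safety set by

$$X_i^\rho=\{x:\operatorname{dist}(x,X_{\xi^i})\le\rho U_i\},$$

where the $U_i$ are independent uniforms on $(0,1)$.

The perturbed solution converges to $x_N$ as $\rho\to0$. Otherwise, along a sequence, take the point at a fixed distance from $x_N$ on the segment toward the perturbed solution. It is feasible for the perturbed program, and its $h_\rho$-value is at least $h_\rho(x_N)$. A limit of such points contradicts Condition 1. Since $X_{\xi^0}$ is closed, Fatou's lemma bounds $\mathrm{risk}_N$ by the lower limit of the perturbed risks. It therefore suffices to prove upper bounds for perturbed programs.

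Let $x(I)$ be the perturbed solution for a finite index set $I$. Call $i$ *active* at $x$ if $\operatorname{dist}(x,X_{\xi^i})=\rho U_i$. Almost surely no $i\notin I$ is active at $x(I)$. An inactive constraint can be dropped, by convexity. Hence every finite $S$ has a unique minimal subset $B(S)$ with the same solution, namely its set of active indices.

Helly's theorem, applied to the constraints and the convex set $\{h_\rho>h_\rho(x(S))\}$, gives $|B(S)|\le d$. Call $I$ a *basis* if all its members are active at $x(I)$. Then $B(S)=I$ exactly when $I$ is a basis and $x(I)$ satisfies the other constraints of $S$.

For $0\le j<d$, let $V$ be the conditional probability, given $Q$ and constraints $0,\dots,j$, that a fresh scenario excludes $x(\{0,\dots,j\})$. Define

$$\nu_j(A)=P(\{0,\dots,j\}\text{ is a basis},\ V\in A).$$

The real constraint excludes $x(\{1,\dots,M\})$ exactly when $0\in B(\{0,\dots,M\})$. Thus

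$$\mathrm{risk}_M=\sum_{j<d}\binom Mj\int(1-v)^{M-j}\,\nu_j(dv),\tag{4}$$

where terms with $j>M$ are zero.

Define $\nu_j^*$ in the same way, with $\xi^0$ replaced by a further draw from $Q$. These measures have three properties.

**(a)** By exchangeability, the $j$-th term of (4) for $\nu^*$ is $\frac{j+1}{M+1}P(|B|=j+1)$. So the sum for $\nu^*$ is at most $d/(M+1)$.

**(b)** With $s=j+1$, we have $\nu_j^*([0,v])\le(2ev)^s$. For $0<v<1$, take $M+1=\lfloor s/v\rfloor$. By (a),

$$\binom{M+1}s(1-v)^{M+1-s}\,\nu_j^*([0,v])\le1.$$

The first two factors are at least $(2v)^{-s}$ and $e^{-s}$. For $v\ge1$ the claim is trivial.

**(c)** Under $k$-calibration, $\nu_j$ and $\nu_j^*$ have equal moments up to order $k-j$. Indeed, $\int v^l\,d\nu_j$ is the probability that $\{0,\dots,j\}$ is a basis and the next $l$ scenarios all exclude its solution.

### A.2 PROOF OF THEOREM 1

For a calibrated generator $\nu_j=\nu_j^*$, so statement 1 implies 2. Clearly 2 implies 3. Assume 3.

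Let $\varphi,\psi,\chi$ be simple functions, constant on the cells of a partition $\sigma:\Xi\to\{0,\dots,m-1\}$. Put $g=1+s\psi$ and $g_a=1+t\chi_a\varphi$, where $\chi_a$ is the value of $\chi$ on cell $a$. Take $|s|,|t|$ so small that these functions lie in $[1/2,3/2]$.

With independent standard exponentials $T,T'$ as auxiliary noise, minimize $x+z$ subject to the scenario constraints

$$x\ge m\lfloor g(\xi)/T\rfloor+\sigma(\xi),\qquad z\ge2ax-a^2+\exp\big(-T'/g_{a\bmod m}(\xi)\big)\quad(a=0,1,2,\ldots).$$

The lower bounds on $z$ are nondecreasing in $x$. So the unique optimal $x$ is the largest sampled lower bound, which is an integer. Since $2ax-a^2=x^2-(x-a)^2$, only $a=x$ matters for $z$.

Condition on $Q$ and all the $\xi^n$, and assume the cell frequencies converge, as they do almost surely. Let $A_n=g(\xi^n)/T_n$ and $G=\sum_{n=1}^Ng(\xi^n)\sim N\,Qg$. The maximum $A$ of $A_1,\dots,A_N$ is distributed as $G/T$, and is attained at $n$ with probability $g(\xi^n)/G$. The gap between the two largest values tends to infinity in probability. There are two disjoint sources of violation.

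* If $A_0\ge A+1$, the real constraint on $x$ fails. This has probability $E[1-\exp(-g(\xi^0)/(G/T+1))]$, which is asymptotic to $g(\xi^0)/(N\,Qg)$.
* Otherwise, put $a=x\bmod m$, which is the cell of the maximizer with probability tending to one. Given all the $T_n$, the real constraint on $z$ fails with probability $g_a(\xi^0)/\sum_{n=0}^Ng_a(\xi^n)$.

Write $D\varphi=\varphi(\xi^0)-Q\varphi$. Fatou's lemma gives $\liminf N\,\mathrm{risk}_N\ge2+\Phi(s,t)$, where

$$\Phi(s,t)=E\frac{sD\psi}{1+sQ\psi}+E\int\frac{1+s\psi(\zeta)}{1+sQ\psi}\cdot\frac{t\chi(\zeta)D\varphi}{1+t\chi(\zeta)Q\varphi}\,Q(d\zeta).$$

Thus $\Phi\le0$ near the origin, where it is analytic. The linear term in $s$ gives $E[D\psi]=0$, which is $0$-calibration.

Suppose the generator is $n$-calibrated, and expand the denominators. By (3), every term with at most $n$ integrals against $Q$ vanishes. So $\Phi$ has no terms of degree at most $n$, and its homogeneous part of degree $n+1$ is

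$$(-1)^n\sum_{i+l=n}s^it^{l+1}E\big[D\varphi\,(Q\psi)^i(Q\varphi)^l\,Q(\chi^{l+1})\big].$$

This polynomial is nonpositive and vanishes at $t=0$. Its $t$-derivative at $(1,0)$ is therefore zero, which gives $E[D\varphi\,(Q\psi)^nQ\chi]=0$. Polarizing in $\psi$ gives $(n+1)$-calibration.

Hence (3) holds for all $k$. The Stone–Weierstrass and monotone class theorems yield $E[D\varphi\mid Q]=0$. ∎

### A.3 PROOF OF THEOREM 2

**Lemma 1.** *For integers $n,r\ge1$ and $\Delta=16r/n$, there is a polynomial $p$ of degree at most $9\sqrt{nr}$ with*

$$0\le p(v)-(1-v)^n\le6\cdot2^{-r}(1+v/\Delta)^{-r},\qquad v\in[0,1].$$

*Proof.* Write $f=(1-v)^n$. If $r\ge n$, take $p=f$. Otherwise, we begin with the standard truncation (see Sachdeva and Vishnoi, 2014). With $v=\sin^2(\theta/2)$,

$$f=4^{-n}\sum_{|l|\le n}\binom{2n}{n+l}\cos l\theta .$$

Keep the terms with $|l|\le m=\lceil2\sqrt{nr}\rceil$. This gives a polynomial $A(v)$ of degree at most $m$. Hoeffding's inequality gives $|A-f|\le2e^{-m^2/n}\le2\cdot16^{-r}$.

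Next we localize the error. Let $q=\lceil2/\sqrt\Delta\rceil$, let $T_q$ be the Chebyshev polynomial, and put

$$y=\frac v\Delta,\qquad t=\frac{T_q(1-2v)}{T_q(1+2\Delta)},\qquad w=\frac{1-t^2}{1+y}.$$

The numerator of $w$ vanishes at $v=-\Delta$, so $w$ is a polynomial of degree less than $2q$. Since $T_q(1+2\Delta)\ge1+2\Delta q^2\ge9$, on $[0,1]$ we have

$$\tfrac12\le(1+y)w\le1,\qquad(1+y)(1-w)\le y+\tfrac1{81}.$$

The polynomial $W=P(\mathrm{Bin}(2r,w)\ge r)$ satisfies $0\le W\le(4w)^r$ and $0\le1-W\le(4(1-w))^r$. Using $f\le e^{-16ry}$,

$$(1+y)^r|AW-f|\le2\cdot4^{-r}+\big[4(y+\tfrac1{81})e^{-16y}\big]^r\le3\cdot4^{-r}.$$

So $p=AW+3\cdot2^{-r}w^r$ satisfies both inequalities. Its degree is at most $m+4rq\le4\sqrt{nr}+1+4r\le9\sqrt{nr}$. ∎

If $N\le k$, Theorem 2 follows from (a) and (c). Otherwise $N>100r$. For each $j<d$, let $p_j$ be the polynomial of Lemma 1 with $n=N-j\ge N/2$. Its degree is at most $k-j$. By (4) and (c),

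$$\mathrm{risk}_N\le\sum_j\binom Nj\int p_j\,d\nu_j=\sum_j\binom Nj\int p_j\,d\nu_j^*.\tag{5}$$

Put $s=j+1\le r/2$. Integration by parts and (b) give

$$\int(1+v/\Delta)^{-r}d\nu_j^*\le(2e\Delta)^s\int_0^\infty\frac{r\,y^s\,dy}{(1+y)^{r+1}}=\frac{(2e\Delta)^s}{\binom{r-1}s}\le s!\Big(\frac{128e}N\Big)^s.$$

By (a) and Lemma 1, the right side of (5) exceeds $d/(N+1)$ by at most

$$6\cdot2^{-r}\sum_{s=1}^d\frac sN(128e)^s\le12\cdot2^{9d-r}\frac dN\le\eta\frac d{N+1}.\qquad∎$$

### A.4 PROOF OF THEOREM 3

**Upper bounds.** Let $M=\lfloor k^2/(1400d)\rfloor$. Theorem 2 gives $R\le2d/(N+1)$ for $N\le M$. Taking $N=M$ proves the upper bound in Part 3, which is trivial if $M=0$.

For $N>M\ge d$, comparing (4) term by term gives $\mathrm{risk}_N\le(eN/M)^{d-1}\mathrm{risk}_M$. This proves the upper bound in Part 1. If $M<d$, then $k$ is bounded in terms of $d$ and that bound is trivial.

**A calibrated example.** Let $\xi$ be uniform on $[0,1]^d$, and minimize $\sum x_i$ subject to $x\ge\xi$. This shows

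$$R\ge1-\Big(1-\frac1{N+1}\Big)^d\ge c\min\{1,d/N\}.\tag{6}$$

**Interpolation.** For $K\ge1$, put $\varepsilon=1/(2K^2)$. Let $\Lambda_0,\dots,\Lambda_K$ be the Lagrange basis at the nodes $u_i=i^2\varepsilon$. We have $\prod_{l\ge1}(1+2/l^2)<\infty$ and, for $i\ge1$,

$$\prod_{1\le l\le K,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2.$$

Hence $|\Lambda_i(z)|\le C/(1+i^2)$ for complex $|z|\le2\varepsilon$. Also $\Lambda_0(\varepsilon/4)\ge1-\pi^2/24>1/2$.

We draw two consequences. First, let $\gamma$ be the law on the nodes with weights proportional to $1/(1+i^2)$. Then

$$|p(z)|\le C\int|p|\,d\gamma\qquad(\deg p\le K,\ |z|\le2\varepsilon).\tag{7}$$

Second, let $\pi_1$ give weights proportional to $1$ at $\varepsilon/4$ and to $1/(1+i^2)$ at $u_i$ for $i\ge1$. For a small absolute $c$,

$$\pi_0=\pi_1+c\Big(\sum_{i=0}^K\Lambda_i(\varepsilon/4)\,\delta_{u_i}-\delta_{\varepsilon/4}\Big)$$

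is a probability law on $[0,1/2]$ with the same first $K$ moments as $\pi_1$. It satisfies $\pi_0(\{0\})\ge c_0$ for an absolute $c_0>0$, whereas $\pi_1$ is supported on $[\varepsilon/4,1/2]$. Unless stated otherwise, $K=k+1$.

The next lemma turns a hidden message into a violated constraint.

**Lemma 2.** *Let $\mathcal C=\{0,\dots,J\}^{d-1}$ and $1\le L\le k^2$. Let $H_1,\dots,H_L$ be random probability measures on $\mathcal C$ such that the law of $k+1$ draws from $H_\ell$ does not depend on $\ell$. Suppose a map $\mathrm{dec}:\mathcal C\to\{1,\dots,L\}$, applied to the coordinatewise maximum of $N$ draws from $H_\ell$, returns $\ell$ with probability $s_\ell$. Then $R(N,k,d)\ge ck^{-2}\sum_\ell s_\ell$.*

*Proof.* Let $Y_1,\dots,Y_L$ be i.i.d. with law $\frac\varepsilon{4u}\pi_1(du)$ on $u>0$ and the remaining mass at zero. Then $E\sum Y_\ell\le1/8$. If $\sum Y_\ell\le1$, let $Q'$ give mass $Y_\ell$ to label $\ell$ and the rest to label $0$. Otherwise let $Q'=\delta_0$. Draw $\ell^0\sim Q'$.

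For $\ell\ge1$, consider the event that $\ell^0=\ell$ and $\sum_{i\ne\ell}Y_i\le1/2$. It has probability at least $3\varepsilon/16$. On this event, given the other $Y_i$, the law of $Y_\ell$ is $\pi_1$. On each such event, redraw $Y_\ell$ from $\pi_0$ and recompute $Q'$, keeping $\ell^0$.

The probability of any outcome of $k+1$ draws from $Q'$ is a polynomial of degree at most $K$ in $Y_\ell$. So the joint law of $\ell^0$ and $k+1$ draws is unchanged, and $(Q',\ell^0)$ is $k$-calibrated. But now

$$P(\ell^0=\ell,\ Q'(\ell)=0)\ge c/k^2\qquad(1\le\ell\le L).\tag{8}$$

Given $(Q',\ell^0)$, draw $H$ as $H_{\ell^0}$, with $H_0=H_1$, and draw $a^0\sim H$. Put $Q=Q'\otimes H$ and $\xi^0=(\ell^0,a^0)$. Any $k+1$ of the draws $a^0,a^1,\ldots$ have a fixed law and are independent of all the labels. So this generator is $k$-calibrated.

Minimize $z+\sum x_i$ over $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, where the scenario $(\ell,a)$ requires

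$$x\ge a,\qquad z\ge2b\cdot x-|b|^2+\tfrac12\mathbf 1\{\mathrm{dec}(b)=\ell\}\quad(b\in\mathcal C).$$

The unique optimal $x$ is the coordinatewise maximum of the sampled $a$'s. The optimal $z$ is $|x|^2+1/2$ if $\mathrm{dec}(x)$ is a sampled label, and $|x|^2$ otherwise. The real constraint therefore fails whenever $\mathrm{dec}(x)=\ell^0$ and $Q'(\ell^0)=0$. Now apply (8). ∎

Taking $L=1$ gives $R\ge c/k^2$ for all $N$ and $d$. With (6), this settles Part 1 for $d=1$.

**Lower bound in Part 1.** For $N<k^2$, use (6). Otherwise put $J=\lfloor N/k^2\rfloor$. We first hide one symbol $j\in\{1,\dots,J\}$.

Draw $u\sim\gamma$ and, independently, $v$ uniform on $[0,1]$. Given these, draw i.i.d. Bernoulli$(v)$ bits $b_1,\dots,b_J$. Let $H(i)=ub_i/J$, with the remaining mass at $0$.

Condition on $b_j=1$, an event of probability $1/2$. Then $(u,v)$ has law $\Gamma=\gamma\otimes2v\,dv$. Given also $(u,v)$, the probability of any outcome of $K$ draws belongs to the space of polynomials

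$$p(u,v)=\sum_{m\le K}u^mq_m(v),\qquad\deg q_m\le m.$$

For any $p$ in this space, Cauchy's estimate and (7) give

$$\varepsilon^m|q_m(v)|\le C2^{-m}\int|p(u,v)|\,\gamma(du).$$

Expansion in Legendre polynomials gives $\sup_{[0,1]}|q_m|\le(m+1)^2\int_0^1|q_m|$. So the interval $[0,\frac1{2(m+1)^2}]$ carries at most half of this integral, and

$$|q_m(0)|\le C(m+1)^4\int_0^1|q_m(v)|\,2v\,dv.$$

Summing over $m$ yields $|p(\varepsilon,0)|\le C\int|p|\,d\Gamma$.

By the Hahn–Banach theorem, there is a function $g$ with $|g|\le C$ and $p(\varepsilon,0)=\int pg\,d\Gamma$ on this space. Hence

$$\Gamma'=(1-g/C)\,\Gamma+\delta_{(\varepsilon,0)}/C$$

is a probability law that agrees with $\Gamma$ on the space.

To encode $j$, use $\Gamma'$ instead of $\Gamma$ on the event $b_j=1$, still drawing the other bits as Bernoulli$(v)$. The law of $K$ draws is unchanged, so it does not depend on $j$. With probability at least $1/(2C)$, the measure $H$ has mass $\varepsilon/J$ at $j$ and all other mass at $0$. Since $N\varepsilon/J\ge1/8$, the maximum of $N$ draws equals $j$ with probability at least $c$.

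Take the product of $d-1$ independent such encodings. Apply Lemma 2 to $L=\min\{k^2,J^{d-1}\}$ distinct vectors of symbols. This gives $R\ge c^d\min\{1,J^{d-1}/k^2\}$, which with (6) proves Part 1.

**Part 2.** For bounded $d$, use $R\ge c/k^2$. So assume that $n=d-1$ exceeds a large absolute constant. Fix $\kappa\in(0,1/2)$ whose binary entropy, in nats, is at most $c_0/128$. Put $s=\lfloor\kappa n\rfloor$. Here we use $\pi_0,\pi_1$ and $\varepsilon$ with $K=\lceil(k+1)/s\rceil\le Ck/d$.

By the Gilbert–Varshamov construction, there is a subspace $\mathcal W\subset\mathbb F_2^n$ of size at most $2e^{c_0n/128}$ such that any $s$ coordinates of its uniform element are independent and uniform. Let $L=\min\{k^2,\lfloor e^{c_0n/128}\rfloor\}$, and choose offsets $o_1,\dots,o_L\in\mathbb F_2^n$.

To define $H_\ell$, draw $b$ uniformly from $o_\ell+\mathcal W$, and then draw independent $y_i\sim\pi_{b_i}$. Give mass $y_i/n$ to the $i$-th unit vector and the rest to the zero vector. A monomial in $y$ of degree at most $k+1$ has at most $s$ exponents above $K$. Its expectation therefore does not depend on $\ell$, and neither does the law of $k+1$ draws.

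Let $Z$ be the set of zero coordinates of the maximum of $N$ draws. The decoder returns a label whose coset contains a word vanishing on at least three quarters of $Z$, and returns any label if there is none. Choose the offsets independently and uniformly, so that $b$ is uniform. Then:

* With probability $1-e^{-cn}$, at least $c_0n/4$ indices have $y_i=0$. These lie in $Z$ and have $b_i=0$.
* An index with $b_i=1$ lies in $Z$ with probability at most $e^{-N\varepsilon/(4n)}$. This is at most $c_0/100$ when $N\ge Ck^2/d$. By Markov's inequality, with probability at least $0.88$ there are at most $c_0n/12$ such indices in $Z$.
* Each word of another coset is uniform and independent of $Z$. By Hoeffding's inequality, it passes the test with probability at most $e^{-|Z|/8}$. When $|Z|\ge c_0n/4$, the union bound over these words is at most $2e^{-c_0n/64}$.

The first two events make the correct coset pass. So the average success probability is at least $1/2$ for some fixed choice of offsets. Lemma 2 gives $R\ge cL/k^2$, which proves Part 2.

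**Lower bound in Part 3.** For $k\ge d$, use (6) when $N<Ck^2/d$, and Part 2 with $e^{cd}\ge c^2d^2/2$ otherwise. For $k<d$, use $R(N,k,d)\ge R(N,d,d)$. ∎

### A.5 PROOF OF THEOREM 4

We need a bound on Bernstein coefficients; see Vinayak et al. (2019) for a related estimate. Suppose

$$p(v)=\sum_ib_i\binom niv^i(1-v)^{n-i}$$

has degree at most $m<n$, and $|p|\le2$ on $[0,1]$. We claim that

$$|b_i|\le2(n+1)\exp\frac{m^2}{2(n-m)}.\tag{9}$$

The Bernstein–Walsh inequality states that $|p(w)|\le2\max_\pm|\sqrt w\pm\sqrt{w-1}|^{2m}$ for complex $w$. Take $w=z/(1+z)$ with $z=ae^{\mathrm i\theta}$, and put $y=2\sqrt a\,|\sin(\theta/2)|/(1+a)$. Then

$$\Big|\sum_ib_i\binom niz^i\Big|=|1+z|^n|p(w)|\le2(1+a)^n(1-y^2)^{\frac{n-m}2}(1+y)^m\le2(1+a)^ne^{\frac{m^2}{2(n-m)}}.$$

For $0<i<n$, apply Cauchy's estimate with $a=i/(n-i)$, and use $P(\mathrm{Bin}(n,i/n)=i)\ge1/(n+1)$. The remaining coefficients are $p(0)$ and $p(1)$. This proves (9).

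**Upper bound.** If $N\le k$, the risk is at most $d/(N+1)+\tau$, which suffices. Otherwise use the polynomials $p_j$ of A.3 with $r=14d$. For small $c$, their degrees are at most $m=\lfloor9\sqrt{14dN}\rfloor$, where $m^2\le k\lambda/16$. Also $d\le k/4$, $N\ge2d$ and $N\le k^2/16$.

Expand $p_j$ in the Bernstein basis of degree $n=k-j$. Then $\int p_j\,d\nu_j$ is the expectation of $b_I$ on the event that $\{0,\dots,j\}$ is a basis, where $I$ counts the violated constraints among $j+1,\dots,k$. By (9), $|b_i|\le2(k+1)\tau^{-1/2}$. So the equality in (5) fails by at most

$$4dN^{d-1}(k+1)\sqrt\tau\le\frac d{N+1}.$$

The right side of (5) is at most $2d/(N+1)$, as in A.3.

**Lower bound.** If $\lambda=k$, use $R\ge c/k^2$. Otherwise let $m=\lceil\log(1/\tau)\rceil\le k$. By (8) with $L=1$, there is an $m$-calibrated generator on $\{0,1\}$ with $P(\xi^0=1,\,Q(1)=0)\ge c/m^2$.

Retain each real or simulated outcome independently with probability $\theta=m/(e^2(k+1))$, and replace it by $0$ otherwise. This defines a new generator. Given the pattern of retention, the two sides of (2) agree if at most $m$ entries are retained. The exceptional probability is at most $(e(k+1)\theta/m)^m=e^{-m}\le\tau$.

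For every $N$, the program that minimizes $\sum x_i$ subject to $x_i\ge\xi$ for all $i$ has risk at least $c\theta/m^2\ge c/(k\lambda)$. ∎
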